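# A Short Proof of Asymptotic Normality for the One-Split Test of Feature Relevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-split test of Dai, Shen and Pan decides whether a set of features helps a black-box learner to predict. Their main theorem gives the test statistic a standard normal null limit. It assumes a convergence rate for the learner, a conditional Lyapunov condition, a positive limiting variance, and a matching restriction on the size of the inference sample. The usual derivation centers the summands, applies a conditional central limit theorem to the numerator, and shows separately that the denominator is consistent. We replace these steps by one second-order expansion of $e^{isx+itx^2}$. The proof keeps the hypotheses unchanged and invokes neither a central limit theorem nor a law of large numbers. Under the same regularity conditions, it also gives the limiting Type II error against local alternatives. It further shows that the null limit needs no variance assumption when the perturbation size stays away from zero.

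## I. Introduction

Flexible predictors such as deep neural networks seldom come with a distribution theory for their parameters. A test of feature relevance must therefore be built from their predictions. Dai, Shen and Pan [1] train a learner with and without the features in question, compare the two losses on held-out data, add Gaussian noise to each difference, and form a $t$-statistic. The p-value is justified by their Theorem 2, which gives the asymptotic null distribution of this statistic.

This article gives a short, self-contained proof of that theorem. Section I-A reviews the available arguments, and Section I-B describes what changes here.

### A. Existing proofs and their limitations

The known arguments for held-out $t$-statistics are of two kinds. The first treats the numerator and the denominator separately. This is the route outlined in [1, Secs. II-B and II-D], where the statistic is split into a centered sum, a bias term and a signal term, and a central limit theorem for triangular arrays is taken from [2]. Conditional versions of the limit theorems needed on this route are collected in [3, App. B]. The second kind, used for example in [5], conditions on the training data and applies a Berry–Esseen bound for Student's statistic [4].

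**Limitations of these routes.** (i) The first route needs two limit theorems, one for the sum and one for the sum of squares. Its hypotheses hold only in probability, so both theorems require conditional versions or a subsequence argument. (ii) The squared summands may have infinite variance. Consistency of the denominator then calls for truncation or a moment inequality such as [6], instead of Chebyshev's inequality alone. (iii) The summands must be centered, the Lyapunov condition transferred to the centered variables, and the bias added back. (iv) The second route is brief only because it quotes a theorem much harder than the one to be proved.

### B. Our contributions

We compute the joint characteristic function of the uncentered sum and the uncentered sum of squares.

- For (i) and (ii), a single expansion yields the limits of both sums. The squares occur inside a bounded exponential, so they need no separate estimate. Boundedness also removes the conditioning.
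- For (iii), nothing is centered. Up to scaling and a negligible squared mean, the three assumptions of [1] describe the linear term, the quadratic term and the remainder of the expansion.
- For (iv), the only substantial result we quote is Lévy's continuity theorem.

The device itself is classical. Logan, Mallows, Rice and Shepp [7] studied self-normalized sums through the joint characteristic function of a sum and its sum of squares. Joint limits of this pair for triangular arrays appear in Mason [8] and in Li, Liu, Shao, Shi and Xu [9], who use the same kernel $e^{isx+itx^2}$. These are the closest earlier arguments, and they concern more general limit laws. Expressing the $t$-statistic through the two sums is also standard [10]. Our contribution is to show that this device, applied conditionally and without centering, proves the whole theorem of [1] in one calculation.

Section II states the theorem and compares the proofs. Section III treats the Type II error, and Section IV concludes. The Appendix contains the complete proofs.

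## II. The one-split test

Let $(\boldsymbol X_i,\boldsymbol Y_i)$, $i=1,\dots,n+m$, be independent copies of $(\boldsymbol X,\boldsymbol Y)$, where $m=m_n\to\infty$ as $n\to\infty$. Given a set $\mathcal S$ of features, let $\boldsymbol Z$ be $\boldsymbol X$ with the coordinates in $\mathcal S$ set to a constant. For a loss $l$, define the risks

$$R(f)=\mathbb E\,l(f(\boldsymbol X),\boldsymbol Y),\qquad R_{\mathcal S}(g)=\mathbb E\,l(g(\boldsymbol Z),\boldsymbol Y),$$

with minimizers $f^*$ and $g^*$. The null hypothesis is

$$H_0:\ R(f^*)-R_{\mathcal S}(g^*)=0 .$$

### A. Asymptotic null distribution

The first $n$ observations form the estimation sample $\mathcal E_n$, from which an arbitrary learner produces $\widehat f_n$ and $\widehat g_n$. Any internal randomness of the learner is counted as part of $\mathcal E_n$. On the other $m$ observations, set

$$\Delta_{n,j}=l(\widehat f_n(\boldsymbol X_{n+j}),\boldsymbol Y_{n+j})-l(\widehat g_n(\boldsymbol Z_{n+j}),\boldsymbol Y_{n+j})+\rho_n\varepsilon_j .$$

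Here $\rho_n>0$ is the perturbation size, and the $\varepsilon_j$ are independent $N(0,1)$ variables, independent of everything else. With $\bar\Delta_n$ the mean of the $\Delta_{n,j}$, the test statistic is

$$\Lambda_n=\frac{\sum_{j=1}^m\Delta_{n,j}}{\sqrt m\,\widehat\sigma_n},\qquad \widehat\sigma_n^2=\frac1{m-1}\sum_{j=1}^m(\Delta_{n,j}-\bar\Delta_n)^2 .$$

The noise makes $\widehat\sigma_n$ positive almost surely for $m\ge2$. The p-value is $\Phi(\Lambda_n)$, where $\Phi$ is the standard normal distribution function.

Write $\mathbb E_n$ and $\operatorname{Var}_n$ for the mean and variance given $\mathcal E_n$. Given $\mathcal E_n$, the $\Delta_{n,j}$ are independent and identically distributed (i.i.d.), with

$$\mathbb E_n\Delta_{n,1}=R(\widehat f_n)-R_{\mathcal S}(\widehat g_n). \tag{1}$$

The following assumptions are those of [1].

**Assumption A** (Estimation consistency). There is $\gamma>0$ with

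$$R(\widehat f_n)-R(f^*)-\big(R_{\mathcal S}(\widehat g_n)-R_{\mathcal S}(g^*)\big)=O_p(n^{-\gamma}).$$

**Assumption B** (Lyapunov condition). There is $\mu>0$ with

$$m^{-\mu}\,\mathbb E_n|\Delta_{n,1}|^{2+2\mu}\xrightarrow{p}0 .$$

**Assumption C** (Variance condition). There is a constant $\sigma>0$ with

$$\operatorname{Var}_n\Delta_{n,1}\xrightarrow{p}\sigma^2 .$$

**Theorem 1** (Null distribution; [1, Theorem 2]). *Let Assumptions A–C hold and let $m=o(n^{2\gamma})$. Under $H_0$,*

$$\Lambda_n\xrightarrow{d}N(0,1)\qquad\text{as }n\to\infty .$$

Theorem 1 is the original statement in full. It allows every $\mu>0$ and every positive sequence $\rho_n$, and it assumes no unconditional moment bound.

### B. Role of the perturbation

The proof of Theorem 1 does not use the normality of the noise. The noise serves to keep the conditional variance above $\rho_n^2$, and this lower bound can replace Assumption C.

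**Corollary 2** (No variance condition). *Let Assumptions A and B hold, let $m=o(n^{2\gamma})$, and let $\liminf_n\rho_n>0$. Under $H_0$, $\Lambda_n\xrightarrow{d}N(0,1)$.*

One might hope to shorten the proof further by arguing that the Gaussian noise dominates the statistic. The hypotheses of Theorem 1 do not permit this. Let $Y$ be independent of $\boldsymbol X$, with mean zero, variance one and $\mathbb E|Y|^{2+2\mu}<\infty$. Take predictions in $\{0,1\}$ and the loss $l(a,y)=ay$, so that all risks vanish. Let $\widehat f_n\equiv1$, $\widehat g_n\equiv0$, $m=n$ and $\rho_n=1/n$. Then all hypotheses hold with $\gamma=1$, and $\Delta_{n,j}=Y_{n+j}+\varepsilon_j/n$. The noise is negligible and $\widehat\sigma_n\xrightarrow{p}1$, so Theorem 1 implies the classical central limit theorem for $Y$.

Any self-contained proof must therefore prove that theorem too. Ours is its textbook Fourier proof, with one additional term in the exponent.

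### C. Comparison with existing proofs

Table I lists the tasks on the first route of Section I-A and what replaces each of them. The comparison with [1] is based on the outline in its main text, since its technical appendix was not available to us.

**Table I.** Ingredients of the two arguments.

| Task | Separate treatment | Present proof |
|---|---|---|
| Numerator | Conditional central limit theorem | Expansion (3) |
| Denominator | Conditional law of large numbers, by truncation or a moment inequality | The same expansion |
| Bias | Centering, transfer of Assumption B, and a separate term | Linear term of the same expansion |
| Conditioning | Conditional limit theorems or subsequences | Expectation of a bounded variable |

## III. Type II error analysis

As in [1], consider the local alternatives

$$H_a:\ R(f^*)-R_{\mathcal S}(g^*)=-\delta/\sqrt m,\qquad \delta>0,$$

under which the law of the data may depend on $n$. At level $\alpha\in(0,1)$, the Type II error is $\beta_n(\delta)=\mathbb P(\Phi(\Lambda_n)\ge\alpha)$. Put $z_\alpha=\Phi^{-1}(1-\alpha)$.

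**Theorem 3** (Limiting Type II error; cf. [1, Theorem 4]). *Let Assumptions A–C hold and let $m=o(n^{2\gamma})$. Under $H_a$, $\Lambda_n\xrightarrow{d}N(-\delta/\sigma,1)$, and*

$$\lim_{n\to\infty}\beta_n(\delta)=\Phi\Big(z_\alpha-\frac{\delta}{\sigma}\Big).$$

*This limit tends to zero as $\delta\to\infty$ with $\sigma$ fixed.*

Theorem 3 needs no new calculation, because the alternative changes only the linear term of the expansion.

## IV. Conclusions

We have derived the null distribution of the one-split test, under its original assumptions, from one expansion of a joint characteristic function.

**Strengths.** (i) The numerator, the denominator and the bias are handled together. (ii) No central limit theorem, law of large numbers or lemma of [1] is used. (iii) Corollary 2 and Theorem 3 each follow by changing one line of the proof.

**Limitations.** (i) Theorems 1 and 3 are due to [1] and the Fourier device is classical, so the gain is in the length and prerequisites of the proof. (ii) We give no rate of convergence. (iii) We do not revisit the two-split and combined tests of [1].

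## Appendix: Technical proofs

We use two textbook facts [11, Theorems 2.13 and 2.3].

- *Lévy's continuity theorem.* If the characteristic functions of random vectors $W_n$ converge pointwise to that of $W$, then $W_n\xrightarrow{d}W$.
- *The continuous mapping theorem.* If $W_n\xrightarrow{d}W$ and a measurable map $\psi$ is almost surely continuous at $W$, then $\psi(W_n)\xrightarrow{d}\psi(W)$.

By Assumption B, the conditional moments below are finite on an event whose probability tends to one. Formulas involving them are read on that event.

### A. Proof of Theorem 1

*Step 1 (Rescaling).* Put $\kappa=2+2\mu$ and

$$\xi_j=\frac{\Delta_{n,j}}{\sigma\sqrt m},\qquad S_n=\sum_{j=1}^m\xi_j,\qquad Q_n=\sum_{j=1}^m\xi_j^2 .$$

By (1), $H_0$ and Assumption A, we have $\mathbb E_n\Delta_{n,1}=O_p(n^{-\gamma})=o_p(m^{-1/2})$. Together with Assumptions C and B, this gives

$$m\,\mathbb E_n\xi_1\xrightarrow{p}\theta,\qquad m\,\mathbb E_n\xi_1^2\xrightarrow{p}1,\qquad m\,\mathbb E_n|\xi_1|^{\kappa}\xrightarrow{p}0, \tag{2}$$

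with $\theta=0$. We keep the constant $\theta$ in the notation for later use.

*Step 2 (Expansion).* Fix $s,t\in\mathbb R$, put $c=it-s^2/2$, and define $r$ by

$$e^{isx+itx^2}=1+isx+cx^2+r(x). \tag{3}$$

Let $\eta>0$. By Taylor's theorem, there is $b>0$ such that $|r(x)|\le\eta x^2$ for $|x|\le b$. For $|x|>b$, we have $|r(x)|\le2+|sx|+|c|x^2\le K|x|^\kappa$ with a constant $K=K(b,s,t,\kappa)$, since $\kappa>2$. By (2),

$$m\,\mathbb E_n|r(\xi_1)|\le\eta\, m\,\mathbb E_n\xi_1^2+K\,m\,\mathbb E_n|\xi_1|^\kappa\xrightarrow{p}\eta .$$

As $\eta$ is arbitrary, the left side tends to zero in probability. Hence (2) and (3) give

$$w_n:=m\big(\mathbb E_n e^{is\xi_1+it\xi_1^2}-1\big)\xrightarrow{p}is\theta+c .$$

*Step 3 (Passing to the limit).* The $\xi_j$ are i.i.d. given $\mathcal E_n$, and $(1+w/m)^m\to e^w$ uniformly on bounded subsets of $\mathbb C$. Therefore

$$\mathbb E_n e^{isS_n+itQ_n}=\Big(1+\frac{w_n}{m}\Big)^m\xrightarrow{p}e^{is\theta-s^2/2+it}.$$

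The left side has modulus at most one, so its expectation has the same limit. That limit is the characteristic function of $(G,1)$, where $G\sim N(\theta,1)$. Lévy's theorem gives $(S_n,Q_n)\xrightarrow{d}(G,1)$. Finally, $(m-1)\widehat\sigma_n^2=\sigma^2(mQ_n-S_n^2)$, so

$$\Lambda_n=S_n\sqrt{\frac{1-1/m}{Q_n-S_n^2/m}}\ \xrightarrow{d}\ G \tag{4}$$

by continuous mapping, applied to $(S_n,Q_n,1/m)\xrightarrow{d}(G,1,0)$. ∎

### B. Proof of Corollary 2

In Step 1, replace $\sigma$ by $\sigma_n=(\operatorname{Var}_n\Delta_{n,1})^{1/2}$, taking $\sigma_n=1$ where this variance is not finite. Since $\sigma_n$ is determined by $\mathcal E_n$, the $\xi_j$ remain conditionally i.i.d. The identity in (4) holds for any positive scale.

The noise is independent of the data, so $\sigma_n\ge\min(\rho_n,1)$, and $1/\sigma_n$ is bounded. The first and third limits in (2) thus follow as before, with $\theta=0$. The second follows from

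$$m\,\mathbb E_n\xi_1^2=1+(m\,\mathbb E_n\xi_1)^2/m .$$

Steps 2 and 3 apply unchanged. ∎

### C. Proof of Theorem 3

Under $H_a$, (1) and Assumption A give $\mathbb E_n\Delta_{n,1}=-\delta/\sqrt m+o_p(m^{-1/2})$. Thus (2) holds with $\theta=-\delta/\sigma$, and Steps 2 and 3 give $\Lambda_n\xrightarrow{d}N(-\delta/\sigma,1)$. Consequently,

$$\beta_n(\delta)=\mathbb P(\Lambda_n\ge-z_\alpha)\longrightarrow\Phi(z_\alpha-\delta/\sigma).\qquad ∎$$
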